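\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On the capacity of slotted ALOHA with local queue-based access: many small users, and two users with geometric arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns slotted ALOHA on the collision channel, when the transmission probability of each node is an arbitrary function of its own queue length. The functions may differ between nodes and need not be monotone or eventually constant. Arrivals are exogenous, independent across nodes and i.i.d.\ in time. For Bernoulli, Poisson or geometric arrivals, we show that the largest stabilizable total rate tends to $1/e$ as the largest individual rate tends to zero. More generally, let packets arrive in blocks of $d$, and let the law of the number of blocks have a hazard rate bounded away from zero. Then the limit is $\max_{G>0}dGe^{-G}/(1+(d-1)G)$. For two nodes with geometric arrivals, an entropy argument shows that the transmissions are positively correlated in every stationary regime, so the stabilizable positive rates are exactly those with $\sqrt{\lambda_1}+\sqrt{\lambda_2}<1$. For two nodes with Bernoulli arrivals, this curve can be crossed wherever $1/2<\lambda_1<1$.
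\end{abstract}

\section{Introduction}
We consider $n$ buffered nodes that share a slotted collision channel. When node $i$ holds $k$ packets, it transmits with probability $a_i(k)$, and it succeeds if all the other nodes are silent. We call the family of functions $a=(a_1,\ldots,a_n)$ a \textit{local rule}. The queue lengths form a state-dependent random walk in $\Z_+^n$.

Dimitriou \cite{dim} analysed this model for two nodes and for rules that are constant beyond a threshold. He singled out dependence on the node's own buffer as the practical case. In a numerical example, in which the parameters depend on both queues, he found a convex stability region. He suggested that queue-based access may overcome the well-known non-convexity of the ALOHA region, and left the general question open.

The underlying question is how much traffic a local rule can carry. A queue length is an unbounded memory, and it is affected by the actions of all the other nodes. A well-chosen rule might therefore let the nodes take turns. To exclude this, one needs a bound that holds for all state-dependent walks of this form. Such walks have in general no monotonicity and no spatial homogeneity, and their stationary distribution is unknown. Our aim is to give such bounds, and to show that they are attained.

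\subsection{Related work}
For \textit{static} rules, where $a_i(k)=p_i$ for $k\geq1$, the two-node region $\sqrt{\lambda_1}+\sqrt{\lambda_2}<1$ is due to Tsybakov and Mikhailov \cite{tm}; see also \cite{re}. For general $n$, it is conjectured that the static region agrees, up to its boundary, with the capacity region of Massey and Mathys \cite{mm}; see the account in \cite{xww}. Anantharam \cite{an} proved this for a particular correlated arrival process, by means of Harris' correlation inequality. Bordenave, McDonald and Prouti\`ere \cite{bmp} determined the static stability region asymptotically for many nodes. These two works are the closest to ours. Their arguments use the monotonicity of the static system, which a general local rule does not have.

For queue-based ALOHA, the literature mostly provides sufficient conditions. The algorithms in \cite{gs,st} use the queue lengths in a neighbourhood, and aim at the saturation throughput region. In \cite{dp}, each node knows whether the other one is empty, and the region can then be convex. Other resources are known to give the full capacity: a collision counter \cite{hlr}, carrier sensing with suitable weights \cite{ss} (see also \cite{gbw}), or additional local memory \cite{gjk}.

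Upper bounds for whole classes of protocols are known in the infinite-population model without buffers \cite{ke,al,gjkp,gl}. From \cite{ke,al} we take the idea that a burst of arrivals can start a jam that sustains itself. In our model a jam is not a loss in itself. It may end, and the packets that arrived during it may then be served at a high rate. The use of relative entropy in stationarity goes back at least to Holley \cite{ho}, and entropy inequalities for a single queue are given in \cite{pg}. We are not aware of an earlier sharp upper bound over all local rules.

\subsection{Our contribution}
\subsubsection{Fundamental contribution}
Throughout, arrivals are independent across nodes and i.i.d.\ in time.
\begin{itemize}
\item We find the capacity of local rules in the limit of small individual rates (Theorem \ref{large}). For Bernoulli, Poisson or geometric arrivals it equals $1/e$, so the queue length brings no gain over a static rule. If packets arrive in blocks of $d$, under the hazard-rate condition \eqref{haz}, it equals an explicit constant $c_d$. For $d\geq2$ we have $c_d>1/e$, and the optimal rule that we give is not monotone.
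\item For two nodes with geometric arrivals, we prove that the transmissions are strictly positively correlated under any local rule and any stationary distribution (Theorem \ref{geo}). The stabilizable region is therefore exactly the classical one.
\item For two nodes with Bernoulli arrivals, the classical bound is false (Theorem \ref{ber}). A rule that depends on the parity of the queue length crosses the classical curve wherever one rate lies in $(1/2,1)$. Thus, unlike the static two-node region, the queue-based region depends on the arrival law.
\end{itemize}
We do not determine the exact region for a fixed $n\geq3$, and the conjecture on static rules is not settled here.

\subsubsection{Applications}
\paragraph{Convexity.} For exogenous traffic and local rules, the set of stabilizable rates is not convex in the following cases: two nodes with geometric arrivals, and all large $n$ with Bernoulli, Poisson or geometric arrivals. If, as in \cite{dim}, packet \textit{generation} may also depend on the queue length, then the full time-sharing region can be approached.

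\paragraph{Spatial networks.} The upper bound of Theorem \ref{large} holds for each set of mutually interfering small users in a larger network, whatever the other nodes do.

\medskip
Section \ref{model} describes the model. Section \ref{many} treats many small users and Section \ref{two} treats two users. The applications are in Section \ref{appl}, and some numerical values are in Section \ref{num}. Two Lyapunov arguments are given in the appendices.

\section{Model description}\label{model}
Let $Q_i(t)$ be the queue length of node $i$ at the beginning of slot $t$. We make the following assumptions.
\begin{itemize}
\item A local rule is a family of functions $a_i:\Z_+\to[0,1]$ with $a_i(0)=0$. Node $i$ transmits in slot $t$ if $U_i(t)<a_i(Q_i(t))$, where the $U_i(t)$ are independent and uniform on $[0,1]$.
\item $D_i(t)=1$ if $i$ is the only node that transmits in slot $t$, and $D_i(t)=0$ otherwise.
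\item At the end of slot $t$, node $i$ receives $A_i(t)$ packets. These variables are independent of each other and of the $U_j(s)$. Each $A_i(t)$ has the law of a variable $A_i$ with finite mean $\lambda_i$.
\end{itemize}
Thus
\[
Y(t)=Q(t)-D(t),\qquad Q(t+1)=Y(t)+A(t).
\]
We put $\lambda=\sum_i\lambda_i$ and $|x|=\sum_ix_i$. Arrivals are \textit{geometric} if $\PP(A_i=k)=\lambda_i^k/(1+\lambda_i)^{k+1}$ for $k\geq0$.

A rule is \textit{stable} if the Markov chain $Q$ has a stationary distribution. We do not require irreducibility. If a rule is stable, then $\E|Q(T)|/T\to0$ when the chain starts from a positive recurrent state. Indeed, the laws of $Q(T)$ are then tight, and $|Q(T)|/T$ is bounded by the uniformly integrable variable $(|Q(0)|+\sum_{t<T}|A(t)|)/T$.

The following classical fact is obtained by letting empty nodes send dummy packets.
\begin{theorem}[\cite{tm,re}]\label{static}
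If $\lambda_i<p_i\prod_{j\neq i}(1-p_j)$ for all $i$, then the static rule with probabilities $p_i$ is stable.
\end{theorem}

We shall also allow a \textit{lossy} channel. There, $D_i(t)=1$ is possible only if $i$ is the sole transmitter, but such a packet may be refused. Refusals may follow any non-anticipating mechanism. This means that $U(t)$ is independent of everything before slot $t$, and $A(t)$ is independent of everything up to and including $D(t)$.

\section{Analysis of many small users}\label{many}
Fix an integer $d\geq1$ and a number $\eta\in(0,1]$. We assume that, for all $i$,
\begin{equation}\label{haz}
A_i\in d\Z_+,\qquad \PP(A_i=bd)\geq\eta\,\PP(A_i\geq bd),\quad b=1,2,\ldots
\end{equation}
With $d=1$ and $\eta=1/e$, this covers Bernoulli, Poisson and geometric arrivals of mean at most one. With $\eta=1$, it covers single messages of $d$ packets. Define
\begin{equation}\label{cd}
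c_d=\max_{G>0}\frac{dGe^{-G}}{1+(d-1)G}=d\,G_d^2\,e^{-G_d},\qquad G_d=\frac{2}{1+\sqrt{4d-3}}.
\end{equation}
The maximizer $G_d$ is at most $1$, and $j/(1+(j-1)G)$ is nondecreasing in $j$ when $G\leq1$. Hence $1/e=c_1\leq c_2\leq\cdots$, and
\begin{equation}\label{run}
\frac{e^G}{G}+(j-1)e^G\geq\frac{j}{c_d},\qquad G>0,\quad 1\leq j\leq d.
\end{equation}

\begin{theorem}\label{large}
Let the arrivals satisfy \eqref{haz}, and let $n$ be arbitrary.
\begin{enumerate}
\item If $\lambda<c_d$, then some local rule is stable.
\item For each $\gamma>0$ there is $\delta=\delta(\gamma,d,\eta)>0$ with the following property. If $\max_i\lambda_i\leq\delta$ and $\lambda>c_d+\gamma$, then for every local rule and every initial state,
\[
\liminf_{T\to\infty}\E|Q(T)|/T>0 .
\]
In particular, no local rule is stable. The displayed inequality also holds on a lossy channel.
\item For $d=1$ and all sufficiently small $\delta$, assertion 2 holds with
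\[
\gamma=\frac{C_0}{\eta}\,\frac{(\log\log(1/\delta))^2}{\log(1/\delta)},
\]
where $C_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Assertion 1 is proved in Appendix \ref{ach}. The proof of the upper bound has three steps.
\begin{enumerate}
\item[Step 1] Suppose that arrivals are likely to land on levels with a non-negligible transmission probability. Then, with a probability that does not depend on $\delta$, a jam of length of order $1/\delta$ begins. Outside jams, this situation must therefore be rare.
\item[Step 2] Each packet leaves from the level at which it arrived. So the traffic that arrives \textit{outside} jams must be served from levels with small transmission probabilities, and also \textit{outside} jams. The unknown fraction of time spent in jams cancels. This settles $d=1$.
\item[Step 3] For $d\geq2$, only the top packet of a block is restricted in this way. We charge each departure a price, so that a slot earns at most $1$ on average and a typical block pays at least about $d/c_d$.
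\end{enumerate}

\subsection{Jams}
Fix $\eps\in(0,1/2]$ and set
\[
M=M(\eps)=\Big\lceil\frac2\eps\log\frac{64}{\eps^2}\Big\rceil,\qquad
p_\eps=\frac12\Big(\frac{\eps}{16M}\Big)^M,\qquad \delta_\eps=\frac{\eps p_\eps}{2}.
\]
Note that $\delta_\eps\leq\eps/(4M)$. Level $k$ of node $i$ is \textit{loud} if $a_i(k)>\eps$. Let $H(x)$ be the number of nodes at loud levels in state $x$. Slot $t$ is \textit{jammed} if $H(Q(t))\geq M$, and \textit{free} otherwise.

Let $S(x)$ be the probability that exactly one node transmits in state $x$. If $N$ is the number of transmitters, then $\one_{\{N=1\}}\leq2\cdot2^{-N}$. Therefore
\begin{equation}\label{S}
S(x)\leq2\prod_i\big(1-a_i(x_i)/2\big)\leq2e^{-\eps H(x)/2},\qquad 2e^{-\eps M/2}\leq\frac{\eps^2}{32}.
\end{equation}
Next, consider a set of nodes whose transmission probabilities are at most $\eps'<1$ and have sum $G$. For this set,
\begin{equation}\label{poi}
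\PP(\text{none transmits})\leq e^{-G},\qquad \PP(\text{exactly one transmits})\leq\frac{Ge^{-G}}{1-\eps'}.
\end{equation}

The probability that an arrival brings node $i$ from level $y_i$ to a loud level is
\[
v_i(y)=\sum_{b\geq1}\PP(A_i=bd)\,\one_{\{a_i(y_i+bd)>\eps\}}.
\]
Put $v(y)=\sum_iv_i(y)$.

\begin{lemma}\label{jam}
Let $\max_i\lambda_i\leq\delta_\eps$ and $L=\lfloor1/(2\delta_\eps)\rfloor$. Condition on the history up to and including $D(t)$, and suppose that $v(Y(t))\geq\eps$. Then the slots $t+1,\ldots,t+L$ are all jammed with probability at least $p_\eps$.
\end{lemma}
\begin{proof}
Write $y=Y(t)$ and $v_i=v_i(y)$. Since $v_i\leq\eps/(4M)$, we can choose greedily disjoint sets of nodes $I_1,\ldots,I_M$, each with $\sum v_i\in[\eps/(4M),\eps/(2M)]$. The set $I_0$ of the remaining nodes has $\sum v_i\geq\eps/2$.

For $1\leq s\leq L$, let $X(s)=y+A(t)+\cdots+A(t+s-1)$. Say that node $i$ is \textit{caught at} $r\in\{1,\ldots,L\}$ if the following hold: it receives packets in slot $t+r-1$, it receives none in the other slots $t,\ldots,t+L-1$, and $X_i(r)$ is loud. Then $X_i(s)$ is loud for all $r\leq s\leq L$. This event has probability
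\[
v_i\,\PP(A_i=0)^{L-1}\geq v_i(1-L\delta_\eps)\geq v_i/2 .
\]
These events are disjoint for different $r$, and independent for different $i$.

Let $\mathcal E$ be the event that each of $I_1,\ldots,I_M$ contains a node caught at $1$. Then
\[
\PP(\mathcal E)\geq\big(1-e^{-\eps/(8M)}\big)^M\geq2p_\eps .
\]
Let $N(s)$ be the number of nodes of $I_0$ caught at some $r\leq s$. It is independent of $\mathcal E$, and $H(X(s))\geq M+N(s)$ on $\mathcal E$. Since $1-e^{-\eps/2}\geq\eps/4$,
\[
\E e^{-\eps N(s)/2}\leq\prod_{i\in I_0}\Big(1-\frac\eps4\cdot\frac{sv_i}{2}\Big)\leq e^{-s\eps^2/16}.
\]

Let $\mathcal B$ be the event that, for some $s\leq L$, exactly one $i$ satisfies $U_i(t+s)<a_i(X_i(s))$. The uniform variables are independent of the arrivals, so \eqref{S} gives
\[
\PP(\mathcal B\mid\mathcal E)\leq\sum_{s=1}^L\E[S(X(s))\mid\mathcal E]\leq\frac{\eps^2}{32}\sum_{s\geq1}e^{-s\eps^2/16}\leq\frac12 .
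\]
On $\mathcal E\setminus\mathcal B$, induction on $s$ shows that $Q(t+s)=X(s)$ and that no packet leaves in slot $t+s$. All $L$ slots are then jammed.
\end{proof}

\subsection{Conservation of flow and the case $d=1$}
Suppose from now on that $\lambda\geq1/e$ and that
\begin{equation}\label{sub}
\E|Q(T)|/T\to0\quad\text{along some sequence }T\to\infty .
\end{equation}
We have to bound $\lambda$ from above. All limits are taken along this sequence. The \textit{rate} of a type of event is its expected number in the slots $0,\ldots,T-1$, divided by $T$. By \eqref{sub}, departures have rate $\lambda+o(1)$, so $\lambda\leq1$.

We give the packets that arrive at node $i$ in slot $t$ the levels $Y_i(t)+1,\ldots,Y_i(t)+A_i(t)$, and we let a departure remove the packet with the highest level. This is only a labelling. With it, a packet leaves in a slot in which the queue length equals its level. We cut the arriving packets into \textit{blocks} of $d$ consecutive levels. The top packet of a block is its \textit{head}, and the heads have levels $Y_i(t)+bd$. By \eqref{sub}, the blocks that have not left completely before slot $T$ have rate $o(1)$.

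\begin{lemma}\label{flow}
Let $\max_i\lambda_i\leq\delta_\eps$, and let $f=f(T)$ be the rate of free slots.
\begin{enumerate}
\item Departures in jammed slots have rate at most $\eps^2/32$, and $f\geq1/3$ for large $T$.
\item Arriving blocks whose head is not loud have rate at least $\lambda f/d-2\eps/\eta-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first bound is \eqref{S}. It gives $1/e\leq\lambda\leq f+1/128+o(1)$, and so $f\geq1/3$ for large $T$.

Call $t$ a \textit{trigger} if slot $t$ is free and $v(Y(t))\geq\eps$. Let $f'$ be the rate of triggers. By Lemma \ref{jam}, a trigger is followed by $L$ jammed slots with conditional probability at least $p_\eps$. Two triggers for which this happens are more than $L$ slots apart, because the later one is free. Hence
\[
p_\eps f'\leq\frac1{L+1}+\frac1T\leq2\delta_\eps+\frac1T,
\]
that is, $f'\leq\eps+o(1)$.

Given $Y(t)=y$, the expected number of blocks arriving in slot $t$ is $\lambda/d$. By \eqref{haz}, the expected number with a loud head is
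\[
\sum_i\sum_{b\geq1}\PP(A_i\geq bd)\,\one_{\{a_i(y_i+bd)>\eps\}}\leq v(y)/\eta .
\]
Counting only the free slots that are not triggers, we find that the rate in assertion 2 is at least
\[
(\lambda/d-\eps/\eta)(f-f')\geq\lambda f/d-f'-\eps/\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of assertions 2 and 3 of Theorem \ref{large} for $d=1$]
By \eqref{poi}, in any state the probability of a departure from a level that is not loud is at most $1/(e(1-\eps))\leq1/e+\eps$. Such departures therefore have rate at most $f(1/e+\eps)+\eps^2/32$. Up to $o(1)$, this must cover the rate of arrivals at such levels. Lemma \ref{flow} yields
\[
\lambda f\leq f(1/e+\eps)+\eps^2/32+2\eps/\eta+o(1).
\]
Dividing by $f\geq1/3$ gives $\lambda\leq1/e+8\eps/\eta$. This proves assertion 2. Since $\log(1/\delta_\eps)=O(\eps^{-1}\log^2(1/\eps))$, assertion 3 follows.
\end{proof}

\subsection{The case $d\geq2$}
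We complete the proof of assertion 2, still assuming \eqref{sub} and $\lambda\geq1/e$.

\paragraph{Separation of scales.} Fix an integer $J\geq2$. Put
\[
\Lambda(\eps)=\lceil M(\eps)/\eps\rceil,\qquad \eps_1=1/J,\qquad \eps_{j+1}=\eps_j/\Lambda(\eps_j).
\]
Assume that $\max_i\lambda_i\leq\min_{j\leq J}\delta_{\eps_j}$. The total departure rate is at most one. Hence, after passing to a subsequence, there is a fixed $j\leq J$ such that departures from levels with $a_i(k)\in(\eps_{j+1},\eps_j]$ have rate at most $1/J$.

Write $\eps=\eps_j$, $\eps'=\eps_{j+1}$ and $\Lambda=\Lambda(\eps)$. A level is \textit{faint} if $a_i(k)\leq\eps'$. It is \textit{intermediate} if it is neither faint nor loud. Let $G(t)$ be the sum of $a_i(Q_i(t))$ over the nodes at faint levels.

A node whose queue length changes alters $G$ by at most $\eps'$. The expected number of such nodes in a slot is at most $1+\lambda\leq2$. Therefore
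\begin{equation}\label{var}
V(t):=\sum_{s=t}^{t+\Lambda-1}|G(s+1)-G(s)|\quad\text{satisfies}\quad \E V(t)\leq2\Lambda\eps'=2\eps .
\end{equation}

\paragraph{Prices.} Let $K=d/c_d$. A departure in slot $t$ pays
\[
\min\Big\{K,\frac{(1-\eps')e^{G(t)}}{G(t)}\Big\}\ \text{ from a faint level},\qquad
\min\{K,e^{G(t)}\}\ \text{ from a loud level},
\]
and nothing from an intermediate level.

Given the state, let $P_0$ and $P_1$ be the probabilities that no node, respectively exactly one node, transmits from a level that is not faint. By \eqref{poi}, a faint departure has probability at most $P_0Ge^{-G}/(1-\eps')$, and a loud departure has probability at most $P_1e^{-G}$. So the expected payment in a slot is at most $P_0+P_1\leq1$. In a jammed slot it is at most $K\eps^2/32$. Hence
\begin{equation}\label{pay}
\text{the expected total payment before slot }T\text{ is at most }(f+K\eps)T .
\end{equation}

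\paragraph{Runs.} Take a block with a faint head and no intermediate level. Split it, from the top down, into \textit{runs}. A run consists of one faint packet and of all the consecutive loud packets directly below it in the block. It \textit{starts} in the slot in which its faint packet leaves. At most one run starts in each slot.

Consider a run that starts in a free slot $t$. It is \textit{open} in a slot $s>t$ if it has a packet left at the beginning of that slot, and its node has had no arrival in the slots $t,\ldots,s-1$. While a run is open, its node is at a loud level.

At most $M$ runs are open in any slot. To see this, take the one that started last. All the others were open in the slot in which it started. They belong to distinct nodes, since a node with an open run cannot start another one. That slot was free, so there are fewer than $M$ of them.

Call a run \textit{irregular} if one of the following happens:
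\begin{enumerate}
\item it starts in a jammed slot;
\item its node has an arrival in its starting slot, or in a slot in which it is open;
\item it is open in at least $\Lambda$ slots.
\end{enumerate}
Runs of these three types have rates at most $\eps^2/32$, $(M+1)\delta_\eps$ and $M/\Lambda+o(1)$, respectively. Irregular runs therefore have rate at most $3\eps+o(1)$.

A regular run that starts in slot $t$ is completed before slot $t+\Lambda$. Suppose that it has $m$ packets. The function $G\mapsto\min\{K,e^G\}$ is $K$-Lipschitz. So, with $G=G(t)$, the run pays at least
\[
\min\Big\{K,\frac{(1-\eps')e^{G}}{G}\Big\}+(m-1)\min\{K,e^G\}-dKV(t)\ \geq\ (1-\eps')\frac{m}{c_d}-dKV(t).
\]
The last step uses \eqref{run} and $K\geq m/c_d$.

\paragraph{Conclusion.} From the blocks counted in Lemma \ref{flow}(2), discard those that have not left before slot $T$, those with an intermediate level, and those with an irregular run. The discarded blocks have rate at most $1/J+3\eps+o(1)$. Each remaining block pays at least $(1-\eps')K$, minus the terms $dKV(t)$ of its runs. Since at most one run starts per slot, \eqref{var} and \eqref{pay} give
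\[
(1-\eps')K\Big(\frac{\lambda f}{d}-\frac{2\eps}{\eta}-\frac1J-3\eps\Big)-2dK\eps\leq f+K\eps+o(1).
\]
Now $K/d=1/c_d$, $f\geq1/3$ and $\eps'\leq\eps\leq1/J$. It follows that $\lambda\leq c_d+C_1/J$, where $C_1$ depends only on $d$ and $\eta$. Taking $J>C_1/\gamma$ proves assertion 2.

The whole argument used only that a departure requires a sole transmitter. It therefore applies to a lossy channel as well. \hfill$\square$

\section{Analysis of two users}\label{two}
\subsection{Geometric arrivals}
\begin{theorem}\label{geo}
Let $n=2$, and let the arrivals be geometric with $\lambda_1,\lambda_2>0$. For every local rule and every stationary distribution,
\[
C:=\mathrm{Cov}\big(a_1(Q_1),a_2(Q_2)\big)>0 .
\]
Consequently, a stable local rule exists if and only if $\sqrt{\lambda_1}+\sqrt{\lambda_2}<1$.
\end{theorem}

For rules that are eventually constant, the last assertion can be obtained, up to boundary cases, from the drift criteria recalled in \cite{dim}. Those criteria do not apply to general rules, and they do not give the sign of $C$.

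We use the function $h(u,w)=u\log(u/w)-u+w$, with $h(0,w)=w$ for $w\geq0$. For $u\geq0$, $w>0$ and real $l$,
\begin{equation}\label{h}
ul\leq w(e^l-1)+h(u,w),\qquad \frac{3(u-w)^2}{2(u+2w)}\leq h(u,w)\leq\frac{(u-w)^2}{w}.
\end{equation}
The first inequality follows by maximizing over $l$, and the upper bound follows from $\log z\leq z-1$. For the lower bound, apply Jensen's inequality to
\[
h(u,w)=(u-w)^2\int_0^1\frac{(1-s)\,ds}{w+s(u-w)} .
\]

\begin{proof}[Proof of Theorem \ref{geo}]
Assume without loss of generality that $\lambda_1\leq\lambda_2$. Let $\pi$ be stationary, with marginals $\pi_i$ and support $\mathcal S$, and set $\pi=0$ outside $\Z_+^2$. We write $j$ for the node other than $i$, $e_i$ for the unit vectors, and $\nabla_i\phi(x)=\phi(x+e_i)-\phi(x)$. Inside expectations, $a_i$ stands for $a_i(Q_i)$.

\textit{Step 1: the balance equation.} Let $\pi'$ be the law of $Y+A_1e_1$. Since $A_2$ is geometric,
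\begin{equation}\label{pip}
\pi'(x)=(1+\lambda_2)\pi(x)-\lambda_2\pi(x-e_2)\geq0 .
\end{equation}
The probability that a departure from node $i$ leaves the state $x$ behind is
\[
\nu_i(x)=\pi(x+e_i)\,a_i(x_i+1)\,(1-a_j(x_j)).
\]
Every arrival vector has positive probability. So $x\in\mathcal S$ implies $x+e_i\in\mathcal S$, and $\pi'$, $\nu_1$, $\nu_2$ vanish outside $\mathcal S$.

For bounded $\phi$, we compute $\E\phi(Q)-\E\phi(Y)$ in two ways: through the arrivals, using $\PP(A_i>k)=\lambda_i\PP(A_i=k)$, and through the departures. This gives
\begin{equation}\label{bal}
\lambda_1\sum_x\pi'\,\nabla_1\phi+\lambda_2\sum_x\pi\,\nabla_2\phi=\sum_x\nu_1\nabla_1\phi+\sum_x\nu_2\nabla_2\phi .
\end{equation}
The choice $\phi=\one_{\{x_i>k\}}$ yields
\begin{equation}\label{cut}
\lambda_i\pi_i(k)=a_i(k+1)\,\E[(1-a_j)\one_{\{Q_i=k+1\}}].
\end{equation}
Let $k_i$ be the least level with $\pi_i(k_i)>0$. By \eqref{cut}, $a_i(k)>0$ for all $k>k_i$.

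Put $\tau_i=\E a_i$ and $\beta_i=1-\tau_j$. Summing \eqref{cut} over $k$, we get
\begin{equation}\label{thr}
\lambda_i=\E[a_i(1-a_j)]=\tau_i\beta_i-C .
\end{equation}
In particular, $\tau_i\geq\lambda_i$ and $\beta_i\geq\lambda_i>0$.

\textit{Step 2: an entropy test function.} Let $\hat a_i=\beta_ia_i/\lambda_i$. For $x\in\mathcal S$, define
\[
g(x)=\log\pi(x)+\sum_{i=1}^2\sum_{k=k_i+1}^{x_i}\log\hat a_i(k),\qquad
\ell_i(x)=\nabla_ig(x)=\log\frac{\hat a_i(x_i+1)\pi(x+e_i)}{\pi(x)} .
\]
Sums below are over $\mathcal S$. We have
\begin{equation}\label{mom}
\sum\pi e^{\ell_i}\leq\E\hat a_i<\infty,\qquad
\sum\nu_ie^{-\ell_i}=\frac{\lambda_i}{\beta_i}\E(1-a_j)=\lambda_i=\sum\nu_i .
\end{equation}

Apply \eqref{bal} to $g$ truncated to $[-m,m]$, extended by zero outside $\mathcal S$. As $m\to\infty$, the positive and negative parts of its increments increase to $\ell_i^+$ and $\ell_i^-$. The sums $\sum\pi'\ell_1^+$, $\sum\pi\ell_2^+$ and $\sum\nu_i\ell_i^-$ are finite, by \eqref{mom} and $\pi'\leq(1+\lambda_2)\pi$. Move these terms to one side of \eqref{bal}, and the remaining terms to the other side. Monotone convergence shows that the remaining sums are finite too, and that \eqref{bal} holds for $g$.

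Since $\ell_i\geq1-e^{-\ell_i}$, \eqref{mom} gives $\sum\nu_i\ell_i\geq0$. Hence
\begin{equation}\label{key}
\lambda_1\sum\pi'\ell_1+\lambda_2\sum\pi\ell_2\geq0 .
\end{equation}

\textit{Step 3: the two sums in \eqref{key}.} For $x\in\mathcal S$, put
\[
u(x)=\pi(x-e_2),\qquad w(x)=\hat a_2(x_2)\pi(x),\qquad B(x)=\big(1+\lambda_2-\beta_2a_2(x_2)\big)\pi(x)>0 .
\]
Note that $w(x)=0$ implies $u(x)=0$. Shifting the summation variable by $e_2$ and using \eqref{thr},
\begin{equation}\label{second}
\lambda_2\sum\pi\ell_2=\lambda_2(\E\hat a_2-1)-\lambda_2\sum h(u,w)=C-\lambda_2\sum h(u,w).
\end{equation}
The ratio $B/\pi$ is positive and depends only on $x_2$. The first inequality in \eqref{h} therefore gives
\[
\lambda_1\sum\pi'\ell_1\leq\E\big[(1+\lambda_2-\beta_2a_2)(\beta_1a_1-\lambda_1)\big]+\lambda_1\sum h(\pi',B).
\]
By \eqref{thr}, $\E(\beta_1a_1-\lambda_1)=C$, and $\E[a_2(\beta_1a_1-\lambda_1)]=\beta_1C+\tau_2C=C$. Since $1-\beta_2=\tau_1$,
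\begin{equation}\label{first}
\lambda_1\sum\pi'\ell_1\leq(\lambda_2+\tau_1)C+\lambda_1\sum h(\pi',B).
\end{equation}

\textit{Step 4: comparison of the remainders.} We claim that, at each point of $\mathcal S$,
\begin{equation}\label{cmp}
\lambda_1h(\pi',B)\leq(1-\lambda_1/3)\,\lambda_2h(u,w).
\end{equation}
By \eqref{pip}, $\pi'=B+\lambda_2(w-u)$. If $w=0$, both sides of \eqref{cmp} vanish. Otherwise let
\[
\kappa=\frac{B}{\lambda_2w}=\frac{1+\lambda_2-\beta_2a_2(x_2)}{\beta_2a_2(x_2)}\geq\frac{\lambda_2+\tau_1}{1-\tau_1}\geq\frac{2\lambda_1}{1-\lambda_1}.
\]
Since $\pi'\geq0$, we have $u\leq(\kappa+1)w$. Then \eqref{h} gives
\[
h(\pi',B)\leq\frac{\lambda_2(u-w)^2}{\kappa w},\qquad h(u,w)\geq\frac{3(u-w)^2}{2(\kappa+3)w}.
\]
The claim follows, because $2\lambda_1(\kappa+3)/(3\kappa)\leq2\lambda_1/3+1-\lambda_1$.

Combining \eqref{key}--\eqref{cmp}, we obtain
\[
(1+\lambda_2+\tau_1)\,C\ \geq\ \frac{\lambda_1\lambda_2}{3}\sum h(u,w)\ \geq\ 0 .
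\]

\textit{Step 5: strictness.} Suppose that $C=0$. Then $u=w$ on $\mathcal S$, so $\pi(x)=\pi(x-e_2)/\hat a_2(x_2)$ whenever $x_2>k_2$. Hence $\pi$ is a product measure. Now \eqref{cut} and \eqref{thr} give
\[
a_i(k_i)=0,\qquad a_i(k_i+1)\pi_i(k_i+1)=\tau_i\pi_i(k_i).
\]
The equilibrium equation at the state $(k_1,k_2)$ becomes $(1+\lambda_1)(1+\lambda_2)=1+\tau_1+\tau_2$. But $\lambda_i=\tau_i\beta_i$, so the left side equals $1+\tau_1+\tau_2-\tau_1\tau_2(2-\beta_1\beta_2)$. This is a contradiction, and $C>0$.

Finally, \eqref{thr} and the Cauchy--Schwarz inequality give
\[
\sqrt{\lambda_1}+\sqrt{\lambda_2}<\sqrt{\tau_1(1-\tau_2)}+\sqrt{(1-\tau_1)\tau_2}\leq1 .
\]
Conversely, if $\sqrt{\lambda_1}+\sqrt{\lambda_2}<1$, apply Theorem \ref{static} with $p_i=\sqrt{\lambda_i}/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$.
\end{proof}

\begin{remark}
The proof shows that $\lambda_i<\tau_i(1-\tau_j)$. So, in this model, any stable local rule can be replaced by the static rule whose probabilities are its stationary mean transmission probabilities.
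\end{remark}

\subsection{Bernoulli arrivals}
The assumption on the arrival law in Theorem \ref{geo} cannot be dropped.

\begin{theorem}\label{ber}
Let $n=2$, with Bernoulli arrivals. Let $\sqrt{\lambda_1}+\sqrt{\lambda_2}=1$ and $1/2<\lambda_1<1$. There is a rule of the form $a_i(k)=b_i+\eps(-1)^k$, $k\geq1$, for which the chain is irreducible and positive recurrent at all rates in a neighbourhood of $(\lambda_1,\lambda_2)$.
\end{theorem}
\begin{proof}
See Appendix \ref{par}.
\end{proof}

The reason is that, when $\lambda_1>1/2$, an arrival at node 1 is more likely than not. Arrivals then tend to reverse the parity of queue 1, but not that of queue 2. This turns the positive correlation created by collisions into a negative one.

\section{Applications}\label{appl}
\subsection{Convexity of the stability region}
Fix one of the Bernoulli, Poisson and geometric families. Let $\mathcal R_n$ be the set of rate vectors for which some local rule is stable. This is the queue-based analogue of the classical ALOHA region.

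\begin{corollary}
For each of the three families,
\[
\Big(1-\frac1n\Big)^{n-1}\leq\sup\{nx:(x,\ldots,x)\in\mathcal R_n\}\leq\frac1e+O\Big(\frac{(\log\log n)^2}{\log n}\Big),
\]
and the closure of $\mathcal R_n$ is not convex for large $n$. For geometric arrivals, the closure of $\mathcal R_2$ is not convex either.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{static} with $p_i=1/n$. Stability implies $x\leq1/n$, so the upper bound is Theorem \ref{large}(3).

The vectors $e_i/2$ belong to $\mathcal R_n$. Their average has total rate $1/2>1/e$ and individual rates $1/(2n)$. For large $n$, Theorem \ref{large} excludes a whole neighbourhood of it. The last assertion follows from Theorem \ref{geo}.
\end{proof}

This does not conflict with the example in \cite{dim}, where the parameters depend on both queues and the arrivals are not exogenous.

\subsection{Cliques in a spatial network}
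Consider a network in which a transmission fails whenever an interfering node transmits. A set of mutually interfering nodes then sees a lossy collision channel. Suppose that these nodes use local rules, and that their arrivals are as in Section \ref{model} and satisfy \eqref{haz}. If their individual rates are at most $\delta(\gamma,d,\eta)$ and their total rate exceeds $c_d+\gamma$, then their expected backlog grows linearly, by Theorem \ref{large}(2). The other nodes may follow any non-anticipating protocol. In particular, a receiver cannot break the bound by refusing packets in order to coordinate its users.

\subsection{Queue-dependent packet generation}
In the protocol of \cite{dim}, a node that starts a slot with $k$ packets generates a new one with a probability $g_i(k)$. This additional control removes the limits found above.

\begin{proposition}
Let $n\geq2$ and $w_1,\ldots,w_n>0$. There are functions $a_i$ and $g_i$, constant for $k\geq3$, and a stationary regime whose throughput vector is arbitrarily close to $(w_1,\ldots,w_n)/\sum_jw_j$.
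\end{proposition}
\begin{proof}
At the levels $0$, $1$, $2$ and $k\geq3$, let $a_i$ take the values $0,1,1,\eps$, and let $g_i$ take the values $1,1,1/(1+w_i),0$. Let $o$ be the state with all nodes at level $3$. For $k=1,2$, let $(i,k)$ be the state with node $i$ at level $k$ and all the others at level $3$.

These states form a closed class whose transition graph is a tree. With $c=1-(1-\eps)^{n-1}$, detailed balance gives
\[
\frac{\pi(i,2)}{\pi(o)}=\frac{\eps(1-c)(1+w_i)}{c},\qquad
\frac{\pi(i,1)}{\pi(o)}=\frac{\eps(1-c)^2w_i}{c^2}.
\]
As $\eps\to0$, we have $c\sim(n-1)\eps$, so $\pi(i,1)\to w_i/\sum_jw_j$. In state $(i,1)$, node $i$ succeeds with probability $1-c\to1$.
\end{proof}

Here the queue length serves as a collision counter, and the mechanism is the capture effect familiar from backoff protocols \cite{hlr}.

\section{Numerical example}\label{num}
Formula \eqref{cd} gives the following limiting capacities.
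\[
\begin{array}{c|cccccc}
d&1&2&3&7&21&91\\\hline
G_d&1&0.618&1/2&1/3&1/5&1/10\\
c_d&0.368&0.412&0.455&0.557&0.688&0.823
\end{array}
\]
The limit is discontinuous in the law of the message length. If all messages have $91$ packets, it is $0.823$. Now let one message in a thousand have a length that is uniform on $\{1,\ldots,90\}$. Then \eqref{haz} holds with $d=1$, and the limit falls to $1/e$.

These are limits only. The values of $\delta$ produced by our proof are far too small to be of numerical use, and we do not claim that the error term in Theorem \ref{large}(3) is optimal.

The gain in Theorem \ref{ber} is small. At $(\lambda_1,\lambda_2)=(0.81,0.01)$, formula \eqref{gam} below shows that the parity rule raises each saturated throughput by about $5.76\,\eps^4$, to leading order in $\eps$.

\section{Conclusion}
We have determined the capacity of ALOHA over all local queue-based rules in two settings. For many small users with arrivals satisfying \eqref{haz}, it is $c_d$ in the limit. For two users with geometric arrivals, it is the classical region. The parity rule shows that the classical region is not an upper bound for every arrival law.

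Three questions remain open. The first is the exact two-node region for Bernoulli arrivals. The second is the limiting capacity for message lengths whose support has irregular gaps. The third is whether Theorem \ref{geo} has an analogue for every $n$, which would contain the conjecture on static rules for geometric arrivals.

\appendix
\section{Proof of Theorem \ref{large}(1)}\label{ach}
The rule below is a form of reservation ALOHA \cite{lam}, in which the residue of the queue length modulo $d$ records the reservation. Nodes with $\lambda_i=0$ stay empty and are ignored. Let $G=G_d$, $r_i=G\lambda_i/\lambda$ and $p_i=r_i/(1+r_i)$. Then $\prod_i(1-p_i)\geq e^{-G}$. For $k\geq1$, put
\[
a_i(k)=p_i\ \text{ if }d\mid k,\qquad a_i(k)=1\ \text{ otherwise.}
\]

Start from the empty state, and call a \textit{round} the time between successive visits to $(d\Z_+)^n$. In the first slot of a round, let $z\geq e^{-G}$ be the probability that nobody transmits. A non-empty node $i$ succeeds in that slot with probability $r_iz$. It then transmits in every slot until it has $d-1$ further successes. In each of these slots it succeeds with probability at least $e^{-G}$, and no other node can succeed.

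The mean length of a round is therefore at most $1+(d-1)Gze^G$. By Wald's identity, the mean change of a non-empty queue over a round is at most
\[
\lambda_i\big(1+(d-1)Gze^G\big)-dr_iz\leq\lambda_iz\Big(e^G\big(1+(d-1)G\big)-\frac{dG}{\lambda}\Big).
\]
Since $\lambda<c_d$ and $z\geq e^{-G}$, this is bounded above by a negative constant.

The changes over a round have uniformly bounded second moments, because \eqref{haz} implies exponential tails. Hence $\sum_ix_i^2$ has drift at most $-c|x|+c'$ over a round, for some $c,c'>0$. The empty state can be reached from every state of $(d\Z_+)^n$. Foster's criterion \cite{fmm} shows that it is positive recurrent for the chain observed at the ends of rounds. Rounds have bounded mean length, so it is also positive recurrent for $Q$. \hfill$\square$

\section{Proof of Theorem \ref{ber}}\label{par}
Put $q_i=\sqrt{\lambda_i}$, $P=q_1q_2$ and $\theta_i=1-2\lambda_i$. Then $q_1+q_2=1$ and $\theta_1<0<\theta_2$.

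\paragraph{The parity chain.} While both queues are non-empty, the parities $\sigma_i=(-1)^{Q_i}$ evolve as a Markov chain on $\{-1,1\}^2$, with
\[
\sigma_i'=\sigma_i(1-2A_i)(1-2D_i).
\]
Consider this four-state chain on its own. All its transition probabilities are positive. Its stationary law is therefore a smooth function of $(b_1,b_2,\eps)$, and it is uniform when $\eps=0$. Under this law, let $m_i=\E\sigma_i$ and $m_{12}=\E\sigma_1\sigma_2$. These quantities are $O(\eps)$.

By the implicit function theorem, we can choose $b_i=b_i(\eps)$ so that $b_i+\eps m_i=q_i$. With $\tilde\sigma_i=\sigma_i-m_i$, the success probabilities are then
\[
s_i=(q_i+\eps\tilde\sigma_i)(q_i-\eps\tilde\sigma_j),\qquad\text{and so}\qquad \E s_i=\lambda_i-\eps^2\Gamma,\quad \Gamma=m_{12}-m_1m_2 .
\]

Stationarity and $D_1D_2=0$ give
\[
m_i=\theta_i\E[\sigma_i(1-2s_i)],\qquad m_{12}=\theta_1\theta_2\E[\sigma_1\sigma_2(1-2s_1-2s_2)].
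\]
The first equation reads $m_i=\theta_i(\theta_im_i-2\eps q_i)+O(\eps^2)$. Hence
\[
m_i=-\frac{\theta_i\eps}{2q_i(1-\lambda_i)}+O(\eps^2).
\]
For the second equation, note that $s_1+s_2=\lambda+\eps(q_1-q_2)(\tilde\sigma_1-\tilde\sigma_2)-2\eps^2\tilde\sigma_1\tilde\sigma_2$. With $\Delta=1-\theta_1\theta_2(1-2\lambda)>0$, we get
\[
\Delta\,m_{12}=\theta_1\theta_2\big(4\eps^2-2\eps(q_1-q_2)(m_2-m_1)\big)+O(\eps^3).
\]
Therefore, up to $O(\eps^3)$,
\[
\Delta\Gamma=\theta_1\theta_2\eps^2\Big[4+(q_1-q_2)\Big(\frac{\theta_2}{q_2(1-\lambda_2)}-\frac{\theta_1}{q_1(1-\lambda_1)}\Big)-\frac{\Delta}{4P(1-\lambda_1)(1-\lambda_2)}\Big].
\]
We have $(1-\lambda_1)(1-\lambda_2)=P(2+P)$ and $\Delta=4P(2-3P-4P^2)$. After multiplication by $P(2+P)$, the three terms in the bracket become
\[
8P+4P^2,\qquad (1-4P)(3+2P),\qquad -(2-3P-4P^2).
\]
Their sum is $1+P$. Thus
\begin{equation}\label{gam}
\Gamma=\frac{\theta_1\theta_2(1+P)}{\Delta P(2+P)}\,\eps^2+O(\eps^3),
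\end{equation}
which is negative for small $\eps>0$.

\paragraph{Stability.} Let $u_i$ be the centred solution of the Poisson equation
\[
\E[u_i(\sigma')\mid\sigma]-u_i(\sigma)=s_i(\sigma)-\E s_i
\]
for the parity chain. Then $u_i=O(\eps)$. For the queueing process, put $V_i(x)=x_i+u_i((-1)^{x_1},(-1)^{x_2})$.

If both queues are non-empty, the drift of $V_i$ is $\lambda_i-\E s_i=\eps^2\Gamma<0$. If $x_i>0$ and $x_j=0$, it is $q_i^2-q_i+O(\eps)<0$. Fix a small $\eps>0$. These drifts take finitely many values, and with the rule and the $u_i$ fixed they are continuous in the arrival rates. So they remain negative in a neighbourhood of $(\lambda_1,\lambda_2)$.

The increments of $V_i$ are bounded. Hence $V_1^2+V_2^2$ has drift at most $-c|x|+c'$, for some $c,c'>0$. The chain is irreducible, since $0<a_i(k)<1$ for $k\geq1$ and both rates lie in $(0,1)$. Foster's criterion completes the proof. \hfill$\square$

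\end{document}
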